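# A FOURIER CRITERION FOR STABLE CONVERGENCE OF THE HYBRID METHOD FOR $d$-PARAMETER NONEXPANSIVE SEMIGROUPS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{T(s)\}$ be a commutative nonexpansive semigroup with a common fixed point on a closed convex subset of a real Hilbert space. We prove that each $T(s)$ is weakly continuous along bounded, asymptotically recurrent sequences and acts as an affine isometry on their weak limits. For continuous semigroups with finitely many integer or real parameters, this leads to a condition on the Fourier transforms of probability measures $\mu_n$. The condition is necessary and sufficient for the hybrid method with the mappings $\int T(s)\,d\mu_n(s)$ to converge strongly for every such semigroup and for all errors which tend to zero and cut off no common fixed point. We also show that coherence and the NST condition hold for all these semigroups exactly when they hold for rotations of the plane.

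*Mathematics Subject Classification*: 47H09, 47H20, 47J26, 43A25.
*Key words and phrases*: Hybrid method, Nonexpansive semigroup, Demiclosedness principle, NST condition, Rigidity sequence.

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $(\cdot,\cdot)$ and $\|\cdot\|$ are its inner product and norm, and $C$ is a nonempty closed convex subset of $H$. We write $\mathbf Z_+$ and $\mathbf R_+$ for the nonnegative integers and reals. Let $T_n:C\to C$ be nonexpansive mappings whose set $F$ of common fixed points is nonempty. The hybrid method goes back to Haugazeau [10]. In the form used by Nakajo and Takahashi [13], it is

$$(1)\qquad\begin{cases}x_0\in C,\quad y_n=T_nx_n,\\ C_n=\{z\in C\mid \|y_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z\in C\mid (x_n-z,x_0-x_n)\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}(x_0),\end{cases}$$

where $P$ denotes the metric projection. Extending a theorem of Bauschke and Combettes [3], Nakajo, Shimoji and Takahashi [12] proved that $x_n\to P_F(x_0)$, even with suitable errors, under either of two conditions. Here $\omega_w(z_n)$ is the set of weak cluster points of $\{z_n\}$.

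- **(N)** If $\{z_n\}\subset C$ is bounded and $\|z_n-T_nz_n\|\to0$, then $\omega_w(z_n)\subset F$.
- **(C)** If $\{z_n\}\subset C$ is bounded and $\sum_n(\|z_{n+1}-z_n\|^2+\|z_n-T_nz_n\|^2)<\infty$, then $\omega_w(z_n)\subset F$.

We call (N) the NST condition; (C) is known as coherence.

For a nonexpansive semigroup $\{T(s)\}$, one takes for $T_n$ the average $T_{\mu_n}$ of the semigroup with respect to a mean $\mu_n$. Nakajo and Takahashi [13] used Cesàro means, and Atsushiba and Takahashi [2] used asymptotically invariant means; see also [12, Theorems 3.11 and 3.12]. Saejung [16] used $T(t_n)$ with $\liminf t_n=0<\limsup t_n$ and $t_{n+1}-t_n\to0$. These are all sufficient conditions. Exact conditions are known for two related problems. Suzuki [18] determined when two mappings of a one-parameter semigroup describe its common fixed points, and Akiyama and Suzuki [1] treated Browder's implicit scheme.

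Motivated by [12], we ask which means make the hybrid method converge. Let $S_d=\mathbf Z_+^p\times\mathbf R_+^q$ and $\Gamma=(\mathbf R/2\pi\mathbf Z)^p\times\mathbf R^q$, where $d=p+q\ge1$. For $\theta\in\Gamma$ and a Borel probability measure $\mu$ on $S_d$, put
$$\chi_\theta(s)=\exp(\sqrt{-1}\,\theta\cdot s),\qquad \hat\mu(\theta)=\int\chi_\theta\,d\mu .$$
Call a sequence of integers $0=n_0<n_1<\cdots$ *sparse* if $\sum_j1/(n_{j+1}-n_j)<\infty$, and put $I_j=\{n\mid n_j\le n<n_{j+2}\}$. We say that $\{\mu_n\}$ is *blockwise rigid* if there are a sparse sequence, a Borel probability measure $\sigma$ on $\Gamma\setminus\{0\}$ and Borel sets $B_j$ such that

$$(2)\qquad \inf_j\sigma(B_j)>0,\qquad \lim_{j\to\infty}\max_{n\in I_j}\int_{B_j}|1-\hat\mu_n|^2\,d\sigma=0 .$$

This notion is modelled on the rigidity sequences of ergodic theory; see [4].

Our main result, Theorem 4.1, allows errors which tend to zero and leave the common fixed points in each $C_n$. It states that *the hybrid method converges strongly to the nearest common fixed point, for all such errors and all continuous nonexpansive semigroups indexed by $S_d$ which have a common fixed point, if and only if $\{\mu_n\}$ is not blockwise rigid*. Without errors, the condition remains sufficient but is not necessary. We also characterize (N) and (C) for these semigroups. For arbitrary commutative semigroups, we reduce the convergence question to linear isometries under a cofinality assumption on the means. As an application, (1) with $T_n=T^{p_n}$, where $p_n$ runs through the primes, converges to the nearest fixed point of any nonexpansive $T$ which has one.

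The difficulty is that an approximate fixed point of $T_{\mu_n}$ need not be an approximate fixed point of a given $T(t)$, so Browder's demiclosedness principle [6] does not apply. We replace it by Theorem 3.3. For one nonexpansive mapping $T$ with a fixed point, this theorem gives the following: *if $z_n\rightharpoonup z$ and $\|z_n-T^{k_n}z_n\|\to0$ for arbitrary integers $k_n\ge1$, then $Tz_n\rightharpoonup Tz$, and $T$ is an isometry on the orbit of $z$*. Edelstein [9] and Dafermos and Slemrod [8] found such isometric behavior on strong limit sets of orbits, and Bruck [7] gave conditions for the invariance of their weak limit sets. Our sequences need not be orbits or relatively compact.

## 2. Preliminaries and Lemmas

We use $\rightharpoonup$ for weak convergence and $\overline{\mathrm{co}}$ for the closed convex hull. Let $S$ be a commutative semigroup, written additively. A *nonexpansive semigroup* on $C$ is a family $\mathcal S=\{T(s)\mid s\in S\}$ of nonexpansive self-mappings of $C$ with $T(s+t)=T(s)T(t)$. Its set of common fixed points is $F(\mathcal S)$. In statements about all semigroups, $H$ and $C$ also vary.

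Fix a space $D$ of bounded real functions on $S$ which is uniformly closed and contains the constants. A *mean* is a positive linear functional $\mu$ on $D$ with $\mu(1)=1$. We call $\mathcal S$ *admissible* if $F(\mathcal S)\ne\emptyset$ and $(T(\cdot)x,y)\in D$ for all $x\in C$ and $y\in H$. Then $(T_\mu x,y)=\mu((T(\cdot)x,y))$ defines a nonexpansive mapping $T_\mu$ with $T_\mu x\in\overline{\mathrm{co}}\{T(s)x\mid s\in S\}$; see [19]. From now on, (N) and (C) refer to $T_n=T_{\mu_n}$ and $F=F(\mathcal S)$.

A *$d$-parameter semigroup* is a nonexpansive semigroup indexed by $S_d$ such that $T(0)=I$ and each $s\mapsto T(s)x$ is continuous. In this case $D$ consists of the bounded continuous functions, and we use Borel probability measures as means. We put $\psi_\mu=1-\operatorname{Re}\hat\mu$, so that $|1-\hat\mu|^2\le2\psi_\mu\le4$.

A *hybrid sequence* for an admissible $\mathcal S$ and means $\{\mu_n\}$ is a sequence generated by

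$$(3)\qquad\begin{cases}x_0\in C,\\ C_n=\{z\in C\mid\|y_n-z\|\le\|\tilde x_n-z\|\},\\ Q_n=\{z\in C\mid(x_n-z,x_0-x_n)\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}(x_0),\end{cases}$$

where $\tilde x_n,y_n\in H$ satisfy
$$\|\tilde x_n-x_n\|\to0,\qquad\|y_n-T_{\mu_n}x_n\|\to0,\qquad F(\mathcal S)\subset C_n .$$
This includes the perturbation $\tilde x_n=x_n+\varepsilon_n$, $y_n=T_{\mu_n}P_C\tilde x_n$, $\varepsilon_n\to0$, considered in [12]. The sequence is *exact* if it is given by (1). We say that the method is *stably convergent* for $\mathcal S$ if every hybrid sequence converges strongly to $P_{F(\mathcal S)}(x_0)$.

Parts (i) and (ii) of the next lemma follow the standard argument of [3, 12].

**Lemma 2.1.** *For every hybrid sequence, the following hold:*

(i) *$\{x_n\}$ is bounded, $\sum_n\|x_{n+1}-x_n\|^2<\infty$ and $\|x_n-T_{\mu_n}x_n\|\to0$;*

(ii) *if $\overline{\mathrm{co}}\,\omega_w(x_n)$ meets $F(\mathcal S)$, then $x_n\to P_{F(\mathcal S)}(x_0)$;*

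(iii) *there is a sparse sequence $\{n_j\}$ with $\max_{n\in I_j}\|x_{n_j}-T_{\mu_n}x_{n_j}\|\to0$.*

*Proof.* Since $Q_0=C$ and $C_n\cap Q_n\subset Q_{n+1}$, every $Q_n$ contains $z_0=P_{F(\mathcal S)}(x_0)$. For $z\in Q_n$,
$$\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2 .$$
Taking $z=z_0$ and $z=x_{n+1}$, we see that $\|x_n-x_0\|$ increases to some $\rho\le\|z_0-x_0\|$ and that the series in (i) converges. Also $\|y_n-x_{n+1}\|\le\|\tilde x_n-x_{n+1}\|\to0$, which completes (i).

Under the hypothesis of (ii), the closed ball of radius $\rho$ about $x_0$ meets $F(\mathcal S)$. Hence $\rho=\|z_0-x_0\|$, and the displayed inequality gives $x_n\to z_0$.

For (iii), put $d_n=\|x_{n+1}-x_n\|+1/(n+1)$. Choose a nondecreasing sequence $1\le\gamma_n\to\infty$ with $\sum\gamma_n^2d_n^2<\infty$. Let $n_0=0$, and let $n_{j+1}$ be the least integer with $\sum_{n_j\le n<n_{j+1}}\gamma_nd_n\ge1$. By the Cauchy–Schwarz inequality,
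$$\frac1{n_{j+1}-n_j}\le\sum_{n_j\le n<n_{j+1}}\gamma_n^2d_n^2 ,$$
so $\{n_j\}$ is sparse. By minimality, $\sum_{n\in I_j}d_n\le2(1+\sup_n\gamma_nd_n)/\gamma_{n_j}\to0$. It remains to use $\|x_{n_j}-T_{\mu_n}x_{n_j}\|\le2\|x_{n_j}-x_n\|+\|x_n-T_{\mu_n}x_n\|$. ∎

**Lemma 2.2.** *Let $\{W(s)\}$ be an admissible semigroup of linear isometries of $H$ whose only common fixed point is $0$. Suppose that there are a sparse sequence $\{n_j\}$, a bounded sequence $\{\xi_j\}$ and $h\in H$ with*
$$\inf_j(\xi_j,h)>0,\qquad\max_{n\in I_j}\|\xi_j-W_{\mu_n}\xi_j\|\to0 .$$
*Then the hybrid method is not stably convergent for $\{W(s)\}$.*

*Proof.* After rescaling, $\|h\|=1$ and all $\xi_j$ lie in $X=\{f\mid\|f\|\le1,\ (f,h)\ge c\}$ for some $c\in(0,1]$. Define $f_n\in X$ for $n\ge n_1$ by $f_{n_{j+1}}=\xi_j$ and linear interpolation in $n$. Then $\sum\|f_{n+1}-f_n\|^2<\infty$ and $f_n-W_{\mu_n}f_n\to0$.

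Put $b=c^2/2$, $\rho=\sqrt{1-b}$ and
$$\tau(f)=\frac{b}{(f,h)+\sqrt{(f,h)^2-b\|f\|^2}} .$$
The function $\tau$ is bounded and Lipschitz on $X$. The vectors $g_n=\tau(f_n)f_n$ satisfy $\|h-g_n\|=\rho$ and $(g_n,h)\le b$. So $v_n=(h-g_n)/\rho$ are unit vectors with $(v_n,h)\ge\rho$ and
$$\sum_n\bigl(1-(v_n,v_{n+1})\bigr)=\tfrac12\sum_n\|v_{n+1}-v_n\|^2<\infty .$$
Choose $N\ge n_1$ with $(v_n,v_{n+1})>0$ for $n\ge N$. Let $x_n=h$ for $n<N$, and let
$$r_n=\rho\prod_{k\ge n}(v_k,v_{k+1}),\qquad x_n=h-r_nv_n\qquad(n\ge N).$$
Then $0<r_n\le\rho$ and $x_n-g_n\to0$. Hence $x_{n+1}-x_n\to0$ and $x_n-W_{\mu_n}x_n\to0$.

We have $Q_n=H$ for $n<N$ and $Q_n=\{z\mid(h-z,v_n)\ge r_n\}$ for $n\ge N$. Thus $0,x_{n+1}\in Q_n$ and $x_n=P_{Q_n}(h)$. Put $\tilde x_n=x_n$ and $y_n=2P_{Q_{n+1}}(x_n)-x_n$, so that $\|y_n-x_n\|\le2\|x_{n+1}-x_n\|\to0$. If $x_n\notin Q_{n+1}$, then $C_n=Q_{n+1}$. Otherwise $C_n=H$ and $x_n=P_{Q_n\cap Q_{n+1}}(h)=x_{n+1}$. In both cases $0\in C_n$ and $x_{n+1}=P_{C_n\cap Q_n}(h)$. So $\{x_n\}$ is a hybrid sequence, and $\|x_n\|\ge1-\rho>0$. ∎

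The following is a special case of the minimax theorem [17].

**Lemma 2.3.** *Let $X$ be a nonempty bounded closed convex subset of a Hilbert space and let $\mathcal M$ be the convex hull of finitely many means. If $\Phi(\xi,\mu)$ is convex and continuous in $\xi\in X$ and affine in $\mu\in\mathcal M$, then there are $\xi^*\in X$ and $\mu^*\in\mathcal M$ with $\Phi(\xi^*,\mu)\le\Phi(\xi,\mu^*)$ for all $\xi$ and $\mu$.*

For an admissible semigroup $\{W(s)\}$ of linear isometries, we write $A_\nu=\frac12(I+W_\nu)$.

**Lemma 2.4.** *Let $\{W(s)\}$ be a $d$-parameter semigroup of linear isometries whose only common fixed point is $0$. For each vector $h$, there is a finite Borel measure $\sigma_h$ on $\Gamma\setminus\{0\}$ such that, for every probability measure $\nu$ and every $k\ge1$,*
$$\|A_\nu^kh\|^2\le\int(1-\psi_\nu/2)^k\,d\sigma_h .$$

*Proof.* The inner product $(W(s)h,W(t)h)$ is a continuous positive definite function of $s-t\in\mathbf Z^p\times\mathbf R^q$. By Bochner's theorem [15], it equals $\int\chi_\theta(s-t)\,d\sigma_h(\theta)$ for a finite positive measure $\sigma_h$ on $\Gamma$. Hence $\|W_\nu h\|^2=\int|\hat\nu|^2d\sigma_h\ge\sigma_h(\{0\})$ for every $\nu$. The point of least norm in $\overline{\mathrm{co}}\{W(s)h\}$ is a common fixed point, so it is $0$. Therefore $\sigma_h(\{0\})=0$. Now apply the formula to the $k$-th convolution power of $(\delta_0+\nu)/2$, and use $|(1+\hat\nu)/2|^2\le1-\psi_\nu/2$. ∎

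## 3. A Weak Continuity Theorem

In this section, $\mathcal S$ is a commutative nonexpansive semigroup with $F(\mathcal S)\neq\emptyset$. By a translation we assume $0\in F(\mathcal S)$, so that $\|T(s)x\|\le\|x\|$. Put $\Delta_s(x)=\frac12(\|x\|^2-\|T(s)x\|^2)$. Nonexpansivity means that

$$(4)\qquad (x,y)\le(T(s)x,T(s)y)+\Delta_s(x)+\Delta_s(y).$$

If $\|x\|,\|y\|\le r$, then $\Delta_s(x)\le r\|T(s)x-x\|$, and hence

$$(5)\qquad (T(s)y-y,x)\ge-\Delta_s(y)-2r\|T(s)x-x\| .$$

We also have

$$(6)\qquad \|T(s)x-x\|^2\le2(x-T(s)x,x),$$

and $s\mapsto\|T(s)x-x\|$ is subadditive.

A bounded sequence $\{z_n\}\subset C$ is said to be *asymptotically recurrent* if, for every $t\in S$, there are $u_n\in S$ with $\|T(t+u_n)z_n-z_n\|\to0$. No bound is imposed on the $u_n$. The property passes to subsequences.

**Lemma 3.1.** *Let $\{z_n\}$ be asymptotically recurrent. Then so is $\{T(a_n)z_n\}$ for any $\{a_n\}\subset S$. Moreover, for $a,t\in S$,*
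$$\Delta_t(z_n)\to0,\qquad(T(t)z_n,T(t+a)z_n)-(z_n,T(a)z_n)\to0 .$$

*Proof.* Choose $u_n$ with $\ell_n=\|T(t+u_n)z_n-z_n\|\to0$. By commutativity, $T(t+u_n)$ moves every point $T(a)z_n$ by at most $\ell_n$. This gives the first assertion. Since $T(u_n)$ is nonexpansive, it also gives
$$\|z_n\|-\ell_n\le\|T(t)z_n\|\le\|z_n\|,$$
$$\|z_n-T(a)z_n\|-2\ell_n\le\|T(t)z_n-T(t+a)z_n\|\le\|z_n-T(a)z_n\| .$$
As $t$ is arbitrary, the two limits follow by polarization. ∎

Inequality (5) is a lower bound. The main step is an upper bound for the same quantity which is uniform in $s$. Its proof compares the norms of block averages, an idea from Birkhoff's proof of the mean ergodic theorem [5].

**Lemma 3.2.** *Let $\{z_m\}$ be asymptotically recurrent, let $x\in C$, and suppose that $\|z_m\|,\|x\|\le r$. Then, for all $s\in S$ and integers $N\ge1$,*
$$\limsup_{m\to\infty}(T(s)z_m-z_m,x)\le\frac{2r^2}{\sqrt N}+2^Nr\|T(s)x-x\| .$$

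*Proof.* Put $L=2^N$ and $\ell=\|T(s)x-x\|$. Choose $u_m$ with $T(Ls+u_m)z_m-z_m\to0$, and let
$$y_m^i=T(s)^iT(u_m)z_m\qquad(i\ge0).$$
Then $y_m^L-z_m\to0$ and $y_m^{L+1}-T(s)z_m\to0$. Pass to a subsequence which realizes the upper limit and along which all the limits $g_i=\lim_m(y_m^i,x)$ and $\lim_m(y_m^i,y_m^j)$ exist. We must estimate $g_{L+1}-g_L$.

By Lemma 3.1 and (5),
$$g_{i+1}\ge g_i-2r\ell\qquad(i\ge0).$$
By Lemma 3.1 again, $\lim_m(y_m^i,y_m^j)$ depends only on $|i-j|$. So the numbers
$$b_k=\lim_{m\to\infty}\Big\|\frac1k\sum_{i=j}^{j+k-1}y_m^i\Big\|^2\in[0,r^2]$$
do not depend on $j$. There is $k\in\{1,2,4,\dots,2^{N-1}\}$ with $b_k-b_{2k}\le r^2/N$. Let $w_m^-$ and $w_m^+$ be the averages of $y_m^i$ over $L-k<i\le L$ and over $L<i\le L+k$, respectively. The parallelogram law gives
$$\lim_m\|w_m^+-w_m^-\|^2=4(b_k-b_{2k})\le4r^2/N .$$
On the other hand,
$$\lim_m(w_m^+,x)\ge g_{L+1}-(k-1)r\ell,\qquad\lim_m(w_m^-,x)\le g_L+(k-1)r\ell .$$
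Therefore $g_{L+1}-g_L\le2r^2/\sqrt N+2^Nr\ell$. ∎

Let $\Omega$ be the set of weak limits of all weakly convergent, asymptotically recurrent sequences. It contains $F(\mathcal S)$. Put $K=\overline{\mathrm{co}}\,\Omega$, and let $M$ be the closed linear span of $\Omega$.

**Theorem 3.3.** *Let $\mathcal S$ be a commutative nonexpansive semigroup on $C$ with $0\in F(\mathcal S)$. Then the following hold:*

(i) *if $\{z_m\}$ is asymptotically recurrent and $z_m\rightharpoonup z$, then $T(t)z_m\rightharpoonup T(t)z$ for every $t\in S$;*

(ii) *each $T(t)$ maps $K$ into $K$, and there is a semigroup $\{W(t)\}$ of linear isometries of $M$ into itself such that $T(t)=W(t)$ on $K$.*

*Proof.* Fix $t$. Let $\{z_m\}$ and $\{z'_n\}$ be asymptotically recurrent sequences, bounded by $r$, such that
$$z_m\rightharpoonup z,\quad T(t)z_m\rightharpoonup v,\quad z_n'\rightharpoonup z',\quad T(t)z_n'\rightharpoonup v' .$$
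We claim that

$$(7)\qquad (v,v')=(z,z').$$

Apply (4) to $z_m$ and $z_n'$, and let first $m\to\infty$ and then $n\to\infty$. By Lemma 3.1, $(z,z')\le(v,v')$.

For the converse, choose $s_n=t+u_n$ with $\ell_n=\|T(s_n)z_n'-z_n'\|\to0$. Inequality (4) for the mapping $T(u_n)$ and the points $T(t)z_m$, $T(t)z_n'$ gives
$$\begin{aligned}(T(t)z_m,T(t)z_n')&\le(T(s_n)z_m,T(s_n)z_n')+\Delta_{s_n}(z_m)+\Delta_{s_n}(z_n')\\&\le(T(s_n)z_m,z_n')+\Delta_{s_n}(z_m)+2r\ell_n .\end{aligned}$$
Fix $n$ and let $m\to\infty$. By Lemmas 3.1 and 3.2,
$$(v,T(t)z_n')\le(z,z_n')+\frac{2r^2}{\sqrt N}+(2^N+2)r\ell_n .$$
Letting $n\to\infty$ and then $N\to\infty$, we obtain (7).

In particular, $\|v\|=\|z\|$. Expand $\|T(t)z_m-T(t)z\|^2\le\|z_m-z\|^2$ and let $m\to\infty$. Since $\Delta_t(z_m)\to0$, we get
$$\|T(t)z-v\|^2\le\|v\|^2-\|z\|^2=0 .$$
Applied to subsequences, this shows that $T(t)z$ is the only weak cluster point of $\{T(t)z_m\}$ in (i). So (i) holds.

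By (i), Lemma 3.1 and (7), $T(t)$ maps $\Omega$ into $\Omega$ and preserves inner products there. Hence $T(t)|_\Omega$ extends uniquely to a linear isometry $W(t)$ of $M$ into itself, and $W(s+t)=W(s)W(t)$. If $w=\sum\lambda_iw_i$ is a convex combination of points of $\Omega$, then
$$\|T(t)w-W(t)w\|^2=\sum\lambda_i\|T(t)w-T(t)w_i\|^2-\sum\lambda_i\|W(t)w-W(t)w_i\|^2\le0 .$$
By continuity, $T(t)=W(t)$ on $K$, and therefore $T(t)K\subset K$. ∎

Let $M_0$ be the orthogonal complement in $M$ of the common fixed points of $\{W(s)\}$, and let $\Pi$ be the orthogonal projection onto $M_0$. The space $M_0$ is invariant under each $W(s)$. A point $w\in K$ lies in $F(\mathcal S)$ if and only if $\Pi w=0$. By linearity and uniform approximation, $\{W(s)\}$ is admissible if $\mathcal S$ is, and it is a $d$-parameter semigroup if $\mathcal S$ is.

**Lemma 3.4.** *Let $\mathcal S$ be admissible, and let $\{z_j\}\subset C$ be bounded with $\overline{\mathrm{co}}\,\omega_w(z_j)\cap F(\mathcal S)=\emptyset$. Then there are $h\in M_0$ and $c\in(0,1]$ with the following property. If a subsequence $\{z_j\}_{j\in J}$ is asymptotically recurrent and $\nu_j$ are means with $\|z_j-T_{\nu_j}z_j\|\to0$ along $J$, then*
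$$\liminf_{j\in J}\|A_{\nu_j}^kh\|^2>c\qquad\text{for every }k\ge1 .$$

*Proof.* Let $\|z_j\|\le r$ and $Z=\overline{\mathrm{co}}(\Omega\cap\omega_w(z_j))$. If $Z$ is empty, no subsequence is asymptotically recurrent, and we take $h=0$ and $c=1$. Otherwise, let $w$ minimize $\|\Pi w\|$ on $Z$, and put $h=\Pi w$. Since $Z\subset K$ and $Z\cap F(\mathcal S)=\emptyset$, we have $h\ne0$. By minimality, $(h,z)\ge\|h\|^2$ for all $z\in Z$. Hence, for $J$ as in the statement,
$$\liminf_{j\in J}(h,z_j)\ge\|h\|^2 .$$

Put $\eta_j=\|z_j-T_{\nu_j}z_j\|$ and $K_r=\{y\in K\mid\|y\|\le r\}$. For $y\in K_r$, Theorem 3.3 gives $\Delta_s(y)=0$. By (5) and (6), for every $\lambda>0$,
$$(W(s)y-y,z_j)\ge-r\lambda-\frac{2r}\lambda(z_j-T(s)z_j,z_j).$$
Applying $\nu_j$ and optimizing in $\lambda$, we get
$$(A_{\nu_j}y-y,z_j)\ge-r\sqrt{2r\eta_j}.$$
Since $A_{\nu_j}$ maps $K_r$ into itself, we may add these inequalities for $y=w,A_{\nu_j}w,\dots,A_{\nu_j}^{k-1}w$. As $A_{\nu_j}$ fixes $w-h$, the result gives
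$$(h,z_j)\le r\|A_{\nu_j}^kh\|+kr\sqrt{2r\eta_j}.$$
So we can take $c=\min\{1,\|h\|^4/(2r^2)\}$. ∎

Let $\theta_1,\dots,\theta_d\in\Gamma\setminus\{0\}$ be the coordinate unit vectors.

**Lemma 3.5.** *Let $\mathcal S$ be a $d$-parameter semigroup, let $\{z_j\}\subset C$ be bounded, and let $\|z_j-T_{\nu_j}z_j\|\to0$. Suppose that, for some $\delta>0$, we have $\nu_j\{s\mid s_i\ge\delta\}\ge\delta$ for $i=1,\dots,d$ and all large $j$. Then there are $s^j\in S_d$ with all coordinates at least $\delta$ and $\|T(s^j)z_j-z_j\|\to0$, and $\{z_j\}$ is asymptotically recurrent. Such a $\delta$ exists if $\liminf_j\psi_{\nu_j}(\theta_i)>0$ for each $i$.*

*Proof.* By (6), $\int\|T(s)z_j-z_j\|^2d\nu_j(s)\to0$. So there are $s^{i,j}$ with $i$-th coordinate at least $\delta$ and $\|T(s^{i,j})z_j-z_j\|\to0$. Put $s^j=\sum_is^{i,j}$. By subadditivity, $\|T(ms^j)z_j-z_j\|\to0$ for each $m\ge1$. Given $t$, one can choose $m$ independent of $j$ with $ms^j\in t+S_d$. The last assertion follows from
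$$\psi_\nu(\theta_i)=\int(1-\cos s_i)\,d\nu\le\delta+2\nu\{s\mid s_i\ge\delta\}.\qquad∎$$

## 4. Strong Convergence Theorems

In the proofs below, we translate so that $0\in F(\mathcal S)$ and use the notation of Section 3. We first prove the main result.

**Theorem 4.1.** *Let $\{\mu_n\}$ be Borel probability measures on $S_d$. The hybrid method (3) is stably convergent for every $d$-parameter semigroup with a common fixed point if and only if $\{\mu_n\}$ is not blockwise rigid.*

*Proof.* Suppose that (2) holds. Regard the complex space $L^2(\sigma)$ as a real Hilbert space, and let $W(s)$ be multiplication by $\theta\mapsto\chi_\theta(s)$. This is a $d$-parameter semigroup of linear isometries. Its only common fixed point is $0$, because $\sigma$ is carried by $\Gamma\setminus\{0\}$. Since $W_\mu$ is multiplication by $\hat\mu$, Lemma 2.2 applies with $h=1$ and $\xi_j=1_{B_j}$. So the method is not stably convergent.

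Conversely, suppose that a hybrid sequence for some $\mathcal S$ does not converge to $P_{F(\mathcal S)}(x_0)$. Take $\{n_j\}$ from Lemma 2.1 (iii). Put $z_j=x_{n_j}$, and let $\mathcal M_j$ be the convex hull of $\{\mu_n\mid n\in I_j\}$. By Lemma 2.1,

$$(8)\qquad\overline{\mathrm{co}}\,\omega_w(z_j)\cap F(\mathcal S)=\emptyset,\qquad\max_{\nu\in\mathcal M_j}\|z_j-T_\nu z_j\|\to0 .$$

Take $h$ and $c$ from Lemma 3.4, and take $\sigma_h$ from Lemma 2.4 applied on $M_0$. Put
$$\sigma=\sigma_h+\sum_{i=1}^d\delta_{\theta_i},\qquad X=\Big\{f\in L^2(\sigma)\ \Big|\ 0\le f\le1,\ \int f\,d\sigma\ge c\Big\}.$$
The set $X$ contains the functions $1_{\{\theta_i\}}/\sigma(\{\theta_i\})$. By Lemma 2.3, there are $f_j\in X$, $\nu_j\in\mathcal M_j$ and $\rho_j\ge0$ with

$$(9)\qquad\int f_j\psi_\mu\,d\sigma\le\rho_j\le\int f\psi_{\nu_j}\,d\sigma\qquad(f\in X,\ \mu\in\mathcal M_j).$$

We claim that $\rho_j\to0$. If not, then $\rho_j\ge\varepsilon>0$ on an infinite set $J$. Taking $f=1_{\{\theta_i\}}/\sigma(\{\theta_i\})$ in (9), we get $\psi_{\nu_j}(\theta_i)\ge\varepsilon$ for all $i$ and all $j\in J$. By (8) and Lemma 3.5, $\{z_j\}_{j\in J}$ is asymptotically recurrent. Fix $k$. By Lemmas 3.4 and 2.4, the function $f=(1-\psi_{\nu_j}/2)^k$ belongs to $X$ for all large $j\in J$. But $f\psi_{\nu_j}\le2/k$, so (9) gives $\varepsilon\le2\sigma(\Gamma)/k$. This is false for large $k$, and the claim is proved.

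Put $a=c/(2\sigma(\Gamma))$ and $B_j=\{f_j\ge a\}$. From $c\le\int f_j\,d\sigma\le\sigma(B_j)+c/2$, we get $\sigma(B_j)\ge c/2$. For $n\in I_j$, (9) yields
$$\int_{B_j}|1-\hat\mu_n|^2d\sigma\le\frac2a\int f_j\psi_{\mu_n}\,d\sigma\le\frac{2\rho_j}a .$$
After normalizing $\sigma$, we obtain (2). ∎

**Remark.** The series in the definition of a sparse sequence affects the answer. Let $S_d=\mathbf Z_+$ and $\mu_n=\delta_{k_n}$, where $k_n$ takes the values $2,6,3,6,2,6,3,6,\dots$ on successive runs.

If the $m$-th run has length $m^2$, then (2) holds with $\sigma=(\delta_\pi+\delta_{2\pi/3})/2$ and with the $n_j$ at the beginnings of the runs. If the $m$-th run has length $m$, then (2) cannot hold. Indeed, it would force $I_j$, for large $j$, to omit one of the exponents $2$ and $3$. The interval $[n_j,n_{j+1})$ containing $n$ would then have length $l_n=O(\sqrt n)$, and so $\sum_j1/(n_{j+1}-n_j)=\sum_nl_n^{-2}=\infty$.

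**Remark.** The errors are needed for necessity. The measures $(1-\lambda_n)\delta_0+\lambda_n\delta_1$ on $\mathbf Z_+$ with $\lambda_n=(n+1)^{-1/2}$ are blockwise rigid. However, an exact hybrid sequence satisfies $\lambda_n\|x_n-T(1)x_n\|\le2\|x_{n+1}-x_n\|$. Hence $\liminf_n\|x_n-T(1)x_n\|=0$, and the sequence converges by demiclosedness and Lemma 2.1.

The next theorem determines when the hypothesis of [12, Theorem 3.1 (iii)] holds. Its necessity part uses no errors.

**Theorem 4.2.** *For Borel probability measures $\mu_n$ on $S_d$, the following are equivalent:*

(i) *$\liminf_n|1-\hat\mu_n(\theta)|>0$ for every $\theta\in\Gamma\setminus\{0\}$;*

(ii) *(N) holds for every $d$-parameter semigroup with a common fixed point;*

(iii) *for every such semigroup $\mathcal S$ and every subsequence of $\{\mu_n\}$, each exact hybrid sequence converges strongly to $P_{F(\mathcal S)}(x_0)$.*

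*In (ii) and (iii), it suffices to consider the rotations $T(s)z=\chi_\theta(s)z$ of the complex plane.*

*Proof.* (i)⇒(ii). Let $\{z_n\}$ be bounded with $\|z_n-T_{\mu_n}z_n\|\to0$. Suppose that a subsequence converges weakly to a point outside $F(\mathcal S)$. By (i), $\psi=\liminf_n\psi_{\mu_n}$ is positive on $\Gamma\setminus\{0\}$. So $\{z_n\}$ is asymptotically recurrent by Lemma 3.5. Apply Lemma 3.4 to the subsequence. By Lemma 2.4 and Fatou's lemma,
$$c\le\int(1-\psi/2)^k\,d\sigma_h$$
for every $k$. The right side tends to $0$ as $k\to\infty$, which is a contradiction.

(ii)⇒(iii). Property (N) passes to subsequences of $\{\mu_n\}$, since the missing terms of $\{z_n\}$ can be filled with a common fixed point. So Lemma 2.1 applies.

(iii)⇒(i). Suppose that (i) fails at $\theta$, and put $c_n=\hat\mu_n(\theta)$. Pass to a subsequence such that $\sum|1-c_n|\le1/4$ and all $c_n-1$ lie in one closed sector with vertex $0$ and opening $\pi/4$. Let $\Sigma$ be the closed sector with the same axis and opening $\pi/2$. Take $T(s)z=\chi_\theta(s)z$ on the plane and $x_0=1$. We show by induction that
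$$x_n-1\in\Sigma,\qquad|x_n-1|\le\sum_{k<n}|1-c_k| .$$
If this holds for $n$, then $|\arg x_n|<\pi/8$, so $y_n-x_n=(c_n-1)x_n\in\Sigma$. Any two vectors of $\Sigma$ have a nonnegative inner product. Hence $(x_n+y_n)/2\in C_n\cap Q_n$, which gives $|x_{n+1}-1|\le|x_n-1|+|1-c_n|$. Further, $x_{n+1}-1$ is a nonnegative combination of the inner normals $y_n-x_n$ and $x_n-1$ of $C_n$ and $Q_n$, so it lies in $\Sigma$. This completes the induction. Thus $|x_n|\ge3/4$, while $F(\mathcal S)=\{0\}$. ∎

The corresponding result for [12, Theorem 3.1 (ii)] is as follows.

**Theorem 4.3.** *Let $\{\mu_n\}$ be Borel probability measures on $S_d$. Then (C) holds for every $d$-parameter semigroup with a common fixed point if and only if, for each $\theta\ne0$, there is an integer $L\ge0$ with*
$$\liminf_{n\to\infty}\ \max_{0\le i\le L}|1-\hat\mu_{n+i}(\theta)|>0 .$$
*Again, it suffices to consider rotations of the plane.*

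*Proof.* Assume the condition, and put $\nu_n=\sum_{i\ge0}2^{-i-1}\mu_{n+i}$. Since $\psi_{\nu_n}\ge2^{-i-2}|1-\hat\mu_{n+i}|^2$ for every $i$, the sequence $\{\nu_n\}$ satisfies Theorem 4.2 (i). If $\{z_n\}$ is as in (C), then for each $i$,
$$\|z_n-T_{\mu_{n+i}}z_n\|\le2\|z_n-z_{n+i}\|+\|z_{n+i}-T_{\mu_{n+i}}z_{n+i}\|\to0 .$$
These quantities are uniformly bounded, so $\|z_n-T_{\nu_n}z_n\|\to0$. Theorem 4.2 gives $\omega_w(z_n)\subset F(\mathcal S)$.

If the condition fails at $\theta$, choose disjoint intervals $[m_j-2^j,m_j+2^j]$ on which $|1-\hat\mu_n(\theta)|\le2^{-j}$. Put $z_n=1-2^{-j}|n-m_j|$ on the $j$-th interval and $z_n=0$ elsewhere. For $T(s)z=\chi_\theta(s)z$, the series in (C) is at most $2\sum_j2^{j+1}4^{-j}<\infty$. But $1\in\omega_w(z_n)\setminus F(\mathcal S)$. ∎

We now return to an arbitrary commutative semigroup $S$. Call a sequence of means $\{\mu_n\}$ *cofinal* if, for every uniformly bounded sequence of nonnegative functions $f_n\in D$,
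$$\mu_n(f_n)\to0\quad\text{implies}\quad\inf_{u\in S}f_n(t+u)\to0\ \text{ for every }t\in S .$$
The asymptotically invariant means of [2] and [12, Theorem 3.12] are cofinal. So are probability measures with $\liminf_n\mu_n(t+S)>0$ for all $t$.

**Theorem 4.4.** *Let $S$ be a commutative semigroup and let $\{\mu_n\}$ be a cofinal sequence of means on $D$. Then the following hold:*

(i) *if (N) holds for all admissible semigroups of linear isometries, then it holds for all admissible nonexpansive semigroups;*

(ii) *if the hybrid method is stably convergent for all admissible semigroups of linear isometries, then it is so for all admissible nonexpansive semigroups.*

*Proof.* By (6) and cofinality, every bounded sequence with $\|z_n-T_{\mu_n}z_n\|\to0$ is asymptotically recurrent.

On $M_0$, put $\Phi(\xi,\nu)=(\xi-W_\nu\xi,\xi)$. We have $\Phi(\xi,\nu)\ge\frac12\|\xi-W_\nu\xi\|^2$, so this quadratic form is convex in $\xi$. The binomial expansion gives
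$$\|(I-A_\nu^*)(A_\nu^*)^k\|\le\beta_k:=2^{-k}\binom k{\lfloor k/2\rfloor},$$
and $\beta_k\to0$. Hence, for $h\in M_0$, the vector $\xi=(A_\nu^*)^kA_\nu^kh$ satisfies

$$(10)\qquad\|\xi\|\le\|h\|,\qquad(\xi,h)=\|A_\nu^kh\|^2,\qquad\Phi(\xi,\nu)\le2\beta_k\|h\|^2 .$$

(i) Suppose that (N) fails for $\mathcal S$, with $z_n\rightharpoonup z\notin F(\mathcal S)$ along $J$. By Lemma 3.4, there are $h$, $c$ and integers $k_n\to\infty$ such that $\|A_{\mu_n}^{k_n}h\|^2>c$ for large $n\in J$. For these $n$, let $\xi_n$ be the vector in (10) with $\nu=\mu_n$ and $k=k_n$. For other $n$, let $\xi_n=0$. Then $\xi_n-W_{\mu_n}\xi_n\to0$, and $\{\xi_n\}$ has a nonzero weak cluster point. So (N) fails for $\{W(s)\}$ on $M_0$.

(ii) Suppose that a hybrid sequence for $\mathcal S$ does not converge to $P_{F(\mathcal S)}(x_0)$. As before, Lemma 2.1 gives $z_j$ and $\mathcal M_j$ satisfying (8), and now $\{z_j\}$ is asymptotically recurrent. Take $h$ and $c$ from Lemma 3.4. Then $\|h\|^2>c$, so the set
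$$X=\{\xi\in M_0\mid\|\xi\|\le\|h\|,\ (\xi,h)\ge c\}$$
is nonempty. Lemma 2.3 gives $\xi_j\in X$ and $\nu_j\in\mathcal M_j$ with $\Phi(\xi_j,\mu_n)\le\Phi(\xi,\nu_j)$ for all $n\in I_j$ and $\xi\in X$. For fixed $k$ and large $j$, the vector in (10) with $\nu=\nu_j$ lies in $X$ by Lemma 3.4. Therefore
$$\limsup_j\max_{n\in I_j}\Phi(\xi_j,\mu_n)\le2\beta_k\|h\|^2$$
for every $k$. By Lemma 2.2, the method is not stably convergent for $\{W(s)\}$ on $M_0$. ∎

The next theorem uses one mapping of the semigroup at each step. Case (i) contains the assumptions of Saejung [16], under which the cluster points of $\{t_n\}$ fill an interval.

**Theorem 4.5.** *Let $\mathcal S$ be a one-parameter semigroup indexed by $S$ with $F(\mathcal S)\ne\emptyset$. Let $T_n=\alpha_nI+(1-\alpha_n)T(t_n)$, where $0\le\alpha_n\le a<1$. Assume one of the following:*

(i) *$S=\mathbf R_+$, and $\{t_n\}$ has infinitely many cluster points in a bounded interval;*

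(ii) *$S=\mathbf R_+$, and $t_n=n^\gamma$, where $\gamma>0$ is not an integer;*

(iii) *$S=\mathbf Z_+$, and $\{t_n\}$ is the sequence of primes.*

*Then the sequence generated by (1) converges strongly to $P_{F(\mathcal S)}(x_0)$, and the convergence is stable.*

*Proof.* By Theorem 4.1, it suffices to show that $\mu_n=\alpha_n\delta_0+(1-\alpha_n)\delta_{t_n}$ is not blockwise rigid. Suppose that (2) holds, and put $c=\inf_j\sigma(B_j)$. Chebyshev's inequality gives, for every $\varepsilon>0$,

$$(11)\qquad\liminf_n\sigma\{\theta\mid|1-\chi_\theta(t_n)|<\varepsilon\}\ge c .$$

In case (i), (11) and Fatou's lemma show that $\sigma\{\theta\mid\theta t\in2\pi\mathbf Z\}\ge c$ for each cluster point $t$ of $\{t_n\}$. Hence some $\theta\neq0$ satisfies $\theta t\in2\pi\mathbf Z$ for infinitely many $t$ in a bounded interval. This is impossible.

In the other cases, let $d_\varepsilon(\theta)$ be the upper density of $\{n\mid|1-\chi_\theta(t_n)|<\varepsilon\}$. Averaging (11) over $n$ and using Fatou's lemma, we get $\int d_\varepsilon\,d\sigma\ge c$. We obtain a contradiction if $d_\varepsilon(\theta)\to0$ as $\varepsilon\to0$ for each $\theta\ne0$.

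This limit holds whenever $\{\theta t_n\}$ is uniformly distributed modulo $2\pi$. That is true for every $\theta\neq0$ in case (ii) [11, Chapter 1], and for irrational $\theta/2\pi$ in case (iii), by Vinogradov's theorem [20]. If $\theta/2\pi$ has reduced denominator $m\ge2$ in case (iii), then $\chi_\theta(t_n)$ is an $m$-th root of unity other than $1$ whenever $t_n>m$. So $d_\varepsilon(\theta)=0$ for small $\varepsilon$. ∎

Finally, we give a weak-to-strong principle in the spirit of [3] for an individual semigroup. It requires only that the measures do not concentrate at $0$.

**Theorem 4.6.** *Let $\mathcal S$ be a one-parameter semigroup indexed by $\mathbf Z_+$ or $\mathbf R_+$ with $F(\mathcal S)\ne\emptyset$. Suppose that $T(t)x$ converges weakly as $t\to\infty$ for each $x\in C$. If $\mu_n$ are probability measures with $\limsup_n\mu_n([\delta,\infty))>0$ for some $\delta>0$, then the hybrid method is stably convergent for $\mathcal S$.*

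*Proof.* Let $\{x_n\}$ be a hybrid sequence, bounded by $r$. Decrease $\delta$ and pass to a subsequence such that $\mu_n([\delta,\infty))\ge\delta$ and $x_n\rightharpoonup z$. By Lemma 3.5, $z\in\Omega$, and there are $s_n\ge\delta$ with $\ell_n=\|T(s_n)x_n-x_n\|\to0$.

Put $h=\Pi z$. Since $W(t)z=T(t)z$ converges weakly, $W(t)h$ converges weakly to a common fixed point in $M_0$, that is, to $0$. Hence
$$\kappa_i=\sup_{t\ge i\delta}|(W(t)h,h)|\to0\qquad(i\to\infty).$$
By (5), $(W(is_n)h-h,x_n)\ge-2ri\ell_n$. Averaging over $0\le i<k$ and letting $n\to\infty$, we obtain
$$\|h\|^2\le r\limsup_n\Big\|\frac1k\sum_{i<k}W(is_n)h\Big\|\le r\Big(\frac2k\sum_{i<k}\kappa_i\Big)^{1/2}.$$
The right side tends to $0$ as $k\to\infty$. Thus $h=0$ and $z\in F(\mathcal S)$. Lemma 2.1 (ii) completes the proof. ∎

## References

1. S. Akiyama and T. Suzuki, Browder's convergence for one-parameter nonexpansive semigroups, *Canad. Math. Bull.*, **55** (2012), 15-25.
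2. S. Atsushiba and W. Takahashi, Strong convergence theorems for nonexpansive semigroups by a hybrid method, *J. Nonlinear Convex Anal.*, **3** (2002), 231-242.
3. H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.*, **26** (2001), 248-264.
4. V. Bergelson, A. del Junco, M. Lemańczyk and J. Rosenblatt, Rigidity and non-recurrence along sequences, *Ergodic Theory Dynam. Systems*, **34** (2014), 1464-1502.
5. G. Birkhoff, The mean ergodic theorem, *Duke Math. J.*, **5** (1939), 19-20.
6. F. E. Browder, Semicontractive and semiaccretive nonlinear mappings in Banach spaces, *Bull. Amer. Math. Soc.*, **74** (1968), 660-665.
7. R. E. Bruck, On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set, *Israel J. Math.*, **29** (1978), 1-16.
8. C. M. Dafermos and M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, *J. Funct. Anal.*, **13** (1973), 97-106.
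9. M. Edelstein, On non-expansive mappings of Banach spaces, *Proc. Cambridge Philos. Soc.*, **60** (1964), 439-447.
10. Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.
11. L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, New York, 1974.
12. K. Nakajo, K. Shimoji and W. Takahashi, Strong convergence theorems by the hybrid method for families of nonexpansive mappings in Hilbert spaces, *Taiwanese J. Math.*, **10** (2006), 339-360.
13. K. Nakajo and W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, *J. Math. Anal. Appl.*, **279** (2003), 372-379.
14. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73** (1967), 591-597.
15. W. Rudin, *Fourier Analysis on Groups*, Interscience, New York, 1962.
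16. S. Saejung, Strong convergence theorems for nonexpansive semigroups without Bochner integrals, *Fixed Point Theory Appl.*, (2008), Article ID 745010.
17. M. Sion, On general minimax theorems, *Pacific J. Math.*, **8** (1958), 171-176.
18. T. Suzuki, The set of common fixed points of a one-parameter continuous semigroup of mappings is $F(T(1))\cap F(T(\sqrt2))$, *Proc. Amer. Math. Soc.*, **134** (2006), 673-681.
19. W. Takahashi, A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space, *Proc. Amer. Math. Soc.*, **81** (1981), 253-256.
20. I. M. Vinogradov, *The Method of Trigonometrical Sums in the Theory of Numbers*, Interscience, London, 1954.
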